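\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Over-Parameterized Variational Autoencoders: A Monotonicity Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational autoencoders (VAEs) are trained by gradient methods on a non-convex objective. Wang and Huang showed that gradient flow on the reconstruction loss converges linearly when the stochastic latent layer is wide enough. Their proof, like the shorter arguments available for deterministic networks, confines the weights to a neighborhood of the initialization by a bootstrap. We give a self-contained proof with no neighborhood, no exit time and no matrix concentration inequality. It rests on one monotone quantity, which shows that the least eigenvalue of the neural tangent kernel never drops by more than an explicit multiple of the initial residual. This holds at every width and from every initialization, and three applications of Markov's inequality finish the proof. The theorem is recovered in full, and the sufficient width falls from order $n^5d^3/(\lambda_0^4\delta^2)$ to order $n^2d^2/(\lambda_0^2\delta)$, up to a logarithm.
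\end{abstract}

\noindent\textbf{Keywords:} Variational Auto-encoder, Neural Tangent Kernel, Gradient Flow, Lyapunov Function

\section{Introduction}

Variational autoencoders \cite{kingma} are a standard tool for generative modelling of images and text. They reconstruct each input from a random latent code, and a wider code can carry more information. Their training objective is non-convex, however, so it is not clear in advance that gradient methods will make it small.

Wang and Huang \cite{wang} studied this question through the neural tangent kernel (NTK). Their main theorem states that the reconstruction loss of a sufficiently wide stochastic neural network (SNN) decays exponentially, at a rate set by the least eigenvalue $\lambda_0$ of the limiting kernel. The proof has to resolve a circularity. The loss decays while the kernel stays positive definite, the kernel stays positive definite while the weights stay near their initial values, and the weights stay near those values because the loss decays. The usual remedy is to choose a radius and derive a contradiction at the first time the weights leave it. The shortest proofs of such theorems that we know all use this device.

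In this work we remove the circularity. Let $\boldsymbol\Theta(t)$ be the kernel, $\mathbf R(t)$ the residual, $n$ the sample size and $m$ the width. We show that every trajectory satisfies
\begin{equation}\label{eq:intro}
\lambda_{\min}(\boldsymbol\Theta(t))\ \ge\ \lambda_{\min}(\boldsymbol\Theta(0))-2K\|\mathbf R(0)\|\qquad\text{for all }t\ge0,
\end{equation}
where $K$ is of order $\sqrt{n/m}$ times the size of the largest \emph{initial} output weight vector. The right side involves only the initialization, and the inequality requires no smallness hypothesis. Our contributions are the following.
\begin{itemize}
\item We compare the Jacobian with its initial value on the whole parameter space. One estimate covers the mean, variance and output weights together.
\item We deduce \eqref{eq:intro} by differentiating a single function of time. This replaces the weight-movement bounds and the bootstrap.
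\item We obtain Theorem 1 of \cite{wang} with explicit constants, a smaller width, and a rate that approaches twice the stated one as $m$ grows.
\end{itemize}

\section{Related Work}

\paragraph{Convergence Analysis of Over-parameterized Neural Networks}
The NTK was introduced by Jacot et al.\ \cite{jacot}. Du et al.\ \cite{du} gave the finite-width scheme that \cite{wang} follows: concentration, kernel perturbation, movement of each neuron, and a contradiction. Shorter versions work with the Jacobian on a Euclidean ball. These include Oymak and Soltanolkotabi \cite{oymak}, Chizat et al.\ \cite{chizat}, and Bartlett et al.\ \cite[Section 5]{bartlett}. Chatterjee \cite{chatterjee} and Dello Schiavo et al.\ \cite{dello} isolate the step that traps the flow in the ball. The recent machine-checked proof of Zhu \cite{zhu} for two-layer networks uses the matrix Bernstein inequality and a first-exit argument. For deterministic networks, widths below quadratic order in $n$ are known under other hypotheses \cite{song}, and we do not claim that our width is optimal.

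The work closest to ours is \cite{oymak}. Its potential adds the residual norm to a constant multiple of the distance travelled, where the constant comes from a lower bound for the Jacobian on a ball. We let that bound decrease along the path, which makes the ball unnecessary. The ingredients of this step are classical. Comparing path length with the decrease of the loss goes back to {\L}ojasiewicz \cite{loj} and Polyak \cite{polyak}. Integrating a radial lower bound on a Jacobian is the idea of Hadamard's inversion theorem \cite{hadamard}, and Robin et al.\ \cite{robin} use distance-dependent {\L}ojasiewicz inequalities for neural networks. Positivity of the right side of \eqref{eq:intro} is a condition of Kantorovich type \cite{kantorovich}. Lipschitz bounds anchored at one point are called center-Lipschitz conditions in the literature on Newton's method \cite{argyros}. What we add is the observation that the SNN satisfies such a bound globally, with all its weights trained, and the resulting proof without localization.

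\paragraph{Theoretical study of VAEs}
Lucas et al.\ \cite{lucas} and Koehler et al.\ \cite{koehler} analyze the training of linear VAEs. Nguyen et al.\ \cite{nguyen} prove linear convergence for wide deterministic autoencoders. The stochastic model below and Theorem \ref{thm:main} are due to Wang and Huang \cite{wang}. Our proof uses none of their lemmas and none of the results cited above.

\section{Problem Setup and Preliminary}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Also $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural, and a dot denotes a time derivative.

\subsection{Variational Auto-encoder}
A VAE encodes an input as a distribution over latent codes and decodes a sample from that distribution. Its objective is a reconstruction loss plus a Kullback--Leibler penalty. The main theorem of \cite{wang} concerns the reconstruction loss alone, with the encoder features held fixed. We denote the training samples by $\mathbf x_1,\dots,\mathbf x_n\in\R^d$, their matrix by $\mathbf X$, and their encoded features by $\mathbf e_i=\mathbf x_i^{(e)}\in\R^d$.

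\subsection{Stochastic Neural Network and Objective Function}
The network has $m$ neurons. Neuron $r$ has mean and variance weights $\mathbf w_r=(\mathbf w_r^{(\mu)},\mathbf w_r^{(\sigma)})\in\R^{2d}$ and output weights $\mathbf a_r=\mathbf w_r^{(d)}\in\R^d$. In the reparameterized form used in the proofs of \cite{wang}, its latent value on sample $i$ is
\[
(\mathbf w_r^{(\mu)}+\mathbf w_r^{(\sigma)}\odot\boldsymbol\zeta)^\top\mathbf e_i=\mathbf w_r^\top\boldsymbol\xi_i,
\qquad \boldsymbol\xi_i=(\mathbf e_i,\ \boldsymbol\zeta\odot\mathbf e_i),\quad \boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I_d).
\]
Let $\sigma$ be the activation, $\psi$ the decoder function, and $\phi=\psi\circ\sigma$. The expected output is
\begin{equation}\label{eq:net}
\hat{\mathbf f}(\mathbf x_i)=\frac1{\sqrt m}\sum_{r=1}^m h_i(\mathbf w_r)\,\mathbf a_r,
\qquad h_i(\mathbf w)=\E_{\boldsymbol\zeta}\,\phi(\mathbf w^\top\boldsymbol\xi_i).
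\end{equation}
At initialization, the entries of all $\mathbf w_r^{(\mu)}$ and $\mathbf a_r$ are independent $\mathcal N(0,1)$ variables, and every entry of $\mathbf w_r^{(\sigma)}$ equals a constant $\sigma_0$.

Put $\boldsymbol\theta_r=(\mathbf w_r,\mathbf a_r)$ and $\boldsymbol\theta=(\boldsymbol\theta_r)_{r\in[m]}$. Let $\mathbf R(\boldsymbol\theta)=(\hat{\mathbf f}(\mathbf x_i)-\mathbf x_i)_{i\in[n]}\in\R^{nd}$ be the residual and $\mathbf J(\boldsymbol\theta)$ its Jacobian. As in Theorem 1 of \cite{wang}, all of $\boldsymbol\theta$ is trained by gradient flow:
\begin{equation}\label{eq:flow}
L_{mse}=\frac1{2n}\|\mathbf R\|^2,\qquad \dot{\boldsymbol\theta}=-\nabla L_{mse}=-\frac1n\mathbf J^\top\mathbf R .
\end{equation}
We abbreviate $\mathbf R(\boldsymbol\theta(t))$ to $\mathbf R(t)$, and likewise for other functions of $\boldsymbol\theta$.

\section{Theoretical Results}

\subsection{Definition and Assumptions}

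\begin{definition}[Stochastic Neural Tangent Kernel]
The kernel is $\boldsymbol\Theta=\mathbf J\mathbf J^\top\in\R^{nd\times nd}$. Its limit is $\boldsymbol\Theta^\infty=\lim_{m\to\infty}\boldsymbol\Theta(0)$, and $\lambda_0=\lambda_{\min}(\boldsymbol\Theta^\infty)$.
\end{definition}

Grouping the columns of $\mathbf J$ by type of weight gives the sum $\boldsymbol\Theta^{(\mu)}+\boldsymbol\Theta^{(\sigma)}+\boldsymbol\Theta^{(d)}$ of \cite{wang}. We will not need this decomposition. The existence of the limit is part of Lemma \ref{lem:init}.

\begin{assumption}\label{ass}
The functions $\sigma$ and $\psi$ are differentiable and $L$-Lipschitz, their derivatives are $\beta$-Lipschitz, and $\|\mathbf e_i\|=1$ for all $i\in[n]$.
\end{assumption}

These are the hypotheses of \cite{wang}. To keep track of constants, let $g\sim\mathcal N(0,1+\sigma_0^2)$ and fix $b>0$ with
\begin{equation}\label{eq:b}
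b\ \ge\ \max\Big\{L^2,\ \ \beta L(1+L),\ \ \big(\E\,\phi(g)^4\big)^{1/4},\ \ \|\mathbf X\|_F/\sqrt{nd}\Big\}.
\end{equation}
The third entry is finite because $\phi$ is Lipschitz. The fourth records the scale of the data. It is at most $1$ for unit vectors, which is how \cite{wang} treats the samples when bounding the initial loss, and also for images with pixels in $[0,1]$. In either case $b$ can be chosen to depend only on $\sigma$, $\psi$ and $\sigma_0$.

\subsection{Optimization analysis}

Our first statement is the main theorem of \cite{wang}, with an explicit constant.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\lambda_0>0$ and $\delta\in(0,1)$, and put $C=4800^2b^8$. Suppose that $m\ge Cn^4d^2/(\lambda_0^4\delta^2)$, which holds in particular if
\[
m\ \ge\ C\max\Big\{\frac{n^5d^3}{\lambda_0^4\delta^2},\ \frac{n^2d^2}{\lambda_0}\log\frac{nd}{\delta}\Big\}.
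\]
Then, with probability at least $1-\delta$ over the initialization,
\begin{equation}\label{eq:main}
L_{mse}(t)\le\exp\big(-(\lambda_0/n)t\big)\,L_{mse}(0)\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

We derive it from a bound that is valid at every width.

\begin{theorem}\label{thm:all}
Let Assumption \ref{ass} hold, let $m\ge1$ and $\delta\in(0,1)$, and put
\[
D=d+\log\frac{3m}{\delta},\qquad \varepsilon=20\,b^2n\sqrt{\frac{dD}{m\delta}} .
\]
Then, with probability at least $1-\delta$, for all $t\ge0$,
\[
\lambda_{\min}(\boldsymbol\Theta(t))\ge\lambda_0-\varepsilon
\qquad\text{and}\qquad
L_{mse}(t)\le\exp\big(-2(\lambda_0-\varepsilon)t/n\big)\,L_{mse}(0).
\]
\end{theorem}

Thus \eqref{eq:main} already holds when $m\ge1600\,b^4n^2dD/(\lambda_0^2\delta)$. As $m\to\infty$, the rate in Theorem \ref{thm:all} tends to $2\lambda_0/n$, the rate of the slowest mode of the infinite-width dynamics.

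\section{Proof of the Main Results}\label{sec:proof}

We begin by checking that averaging over the latent noise produces a smooth neuron, with constants that do not depend on $d$. The noise plays no further role after this step.

\begin{lemma}[Averaged neuron]\label{lem:neuron}
Each $h_i$ is differentiable, $\|\nabla h_i\|\le b$, and $\nabla h_i$ is $b$-Lipschitz. Moreover $\E\,h_i(\mathbf w_r(0))^4\le b^4$.
\end{lemma}

\begin{proof}
The function $\phi'=(\psi'\circ\sigma)\,\sigma'$ is bounded by $L^2\le b$ and is Lipschitz with constant $\beta L^2+\beta L\le b$. Dominated convergence gives $\nabla h_i(\mathbf w)=\E[\phi'(\mathbf w^\top\boldsymbol\xi_i)\boldsymbol\xi_i]$. For $\mathbf p=(\mathbf p',\mathbf p'')\in\R^{2d}$ we have
\[
\E(\mathbf p^\top\boldsymbol\xi_i)^2=(\mathbf e_i^\top\mathbf p')^2+\|\mathbf p''\odot\mathbf e_i\|^2\le\|\mathbf p\|^2 .
\]
So for a unit vector $\mathbf p$, the Cauchy--Schwarz inequality yields $|\mathbf p^\top\nabla h_i(\mathbf w)|\le b\,\E|\mathbf p^\top\boldsymbol\xi_i|\le b$ and
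\[
\big|\mathbf p^\top(\nabla h_i(\mathbf w)-\nabla h_i(\bar{\mathbf w}))\big|
\le b\,\E\big[|(\mathbf w-\bar{\mathbf w})^\top\boldsymbol\xi_i|\,|\mathbf p^\top\boldsymbol\xi_i|\big]\le b\|\mathbf w-\bar{\mathbf w}\|.
\]
Finally, $\mathbf w_r(0)^\top\boldsymbol\xi_i$ has law $\mathcal N(0,1+\sigma_0^2)$ when both the weights and the noise are random. The last claim follows from Jensen's inequality and \eqref{eq:b}.
\end{proof}

The next lemma collects all the probability that we need. Write $A(\boldsymbol\theta)=\max_r\|\mathbf a_r\|$.

\begin{lemma}[Initialization]\label{lem:init}
The limit $\boldsymbol\Theta^\infty$ exists in mean square, and $\lambda_0\le3b^2$. With probability at least $1-\delta$,
\[
\|\boldsymbol\Theta(0)-\boldsymbol\Theta^\infty\|_F^2\le\frac{27b^4n^2d^2}{m\delta},\qquad
\|\mathbf R(0)\|^2\le\frac{6b^2nd}{\delta},\qquad
A(\boldsymbol\theta(0))^2\le4D .
\]
\end{lemma}

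\begin{proof}
All weights in this proof are initial weights. Let $\mathbf J_r$ be the Jacobian of $(\mathbf w,\mathbf a)\mapsto(h_i(\mathbf w)\mathbf a)_{i\in[n]}$ at $\boldsymbol\theta_r$. Then $\boldsymbol\Theta(0)$ is the average of the $m$ i.i.d.\ matrices $\mathbf G_r=\mathbf J_r\mathbf J_r^\top$, and
\[
\|\mathbf G_r\|_F\le\operatorname{tr}\mathbf G_r=\sum_{i=1}^n\big(d\,h_i(\mathbf w_r)^2+\|\mathbf a_r\|^2\|\nabla h_i(\mathbf w_r)\|^2\big).
\]
Since $\E\|\mathbf a_r\|^4=d(d+2)\le3d^2$, Lemma \ref{lem:neuron} and Minkowski's inequality give $(\E(\operatorname{tr}\mathbf G_r)^2)^{1/2}\le3b^2nd$. Hence $\boldsymbol\Theta^\infty=\E\,\mathbf G_1$, with $nd\,\lambda_0\le\operatorname{tr}\boldsymbol\Theta^\infty\le3b^2nd$ and
\[
\E\|\boldsymbol\Theta(0)-\boldsymbol\Theta^\infty\|_F^2\le\frac{\E\|\mathbf G_1\|_F^2}{m}\le\frac{9b^4n^2d^2}{m}.
\]
The $\mathbf a_r$ are independent standard Gaussian vectors, independent of the $\mathbf w_r$. Therefore
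\[
\E\|\mathbf R(0)\|^2=\|\mathbf X\|_F^2+d\sum_{i=1}^n\E\,h_i(\mathbf w_1)^2\le2b^2nd,
\qquad
\E\,e^{A^2/4}\le m\,\E\,e^{\|\mathbf a_1\|^2/4}=m2^{d/2}\le me^d .
\]
By Markov's inequality, each of these three random variables exceeds $3/\delta$ times the bound on its mean with probability at most $\delta/3$. A union bound gives the claim.
\end{proof}

The rest of the argument is deterministic. In general $\mathbf J$ is not globally Lipschitz, because its curvature grows with the output weights. It is nevertheless globally Lipschitz relative to any fixed point. The splitting in the proof is the usual one, as in \cite[Lemma 3]{wang}, and the point is that it requires no restriction on $\boldsymbol\theta$.

\begin{lemma}[Global Jacobian bound]\label{lem:jac}
For all $\boldsymbol\theta$ and $\bar{\boldsymbol\theta}$,
\[
\|\mathbf J(\boldsymbol\theta)-\mathbf J(\bar{\boldsymbol\theta})\|\le K(\bar{\boldsymbol\theta})\,\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|,
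\qquad K(\bar{\boldsymbol\theta})=b\big(1+A(\bar{\boldsymbol\theta})\big)\sqrt{n/m}.
\]
\end{lemma}

\begin{proof}
Take a direction $\mathbf v$ with components $\mathbf v_r=(\mathbf p_r,\mathbf q_r)\in\R^{2d}\times\R^d$. By \eqref{eq:net}, the $i$th block of $(\mathbf J(\boldsymbol\theta)-\mathbf J(\bar{\boldsymbol\theta}))\mathbf v$ is $m^{-1/2}$ times the sum over $r$ of
\[
\big(h_i(\mathbf w_r)-h_i(\bar{\mathbf w}_r)\big)\mathbf q_r
+\big(\mathbf p_r^\top\nabla h_i(\mathbf w_r)\big)(\mathbf a_r-\bar{\mathbf a}_r)
+\mathbf p_r^\top\big(\nabla h_i(\mathbf w_r)-\nabla h_i(\bar{\mathbf w}_r)\big)\,\bar{\mathbf a}_r .
\]
By Lemma \ref{lem:neuron} and Cauchy--Schwarz, the first two terms together have norm at most $b\|\mathbf v_r\|\|\boldsymbol\theta_r-\bar{\boldsymbol\theta}_r\|$. The third has norm at most $A(\bar{\boldsymbol\theta})$ times the same quantity. Since $\sum_r\|\mathbf v_r\|\|\boldsymbol\theta_r-\bar{\boldsymbol\theta}_r\|\le\|\mathbf v\|\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|$ and there are $n$ blocks, the lemma follows.
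\end{proof}

In particular $\nabla L_{mse}$ is locally Lipschitz, so \eqref{eq:flow} has a unique maximal solution. This solution exists for all $t\ge0$, because $\int_0^t\|\dot{\boldsymbol\theta}\|^2\le L_{mse}(0)$ implies $\|\boldsymbol\theta(t)-\boldsymbol\theta(0)\|\le\sqrt{tL_{mse}(0)}$, which excludes blow-up.

We now come to the main step. Moving the weights can lower the least eigenvalue of the kernel, but the same motion lowers the residual, and the two losses can be compared directly.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $\lambda(t)=\lambda_{\min}(\boldsymbol\Theta(t))$ and $K=K(\boldsymbol\theta(0))$. For every width, every initialization and every $t\ge0$,
\[
\lambda(t)\ \ge\ \lambda(0)-2K\big(\|\mathbf R(0)\|-\|\mathbf R(t)\|\big).
\]
\end{lemma}

\begin{proof}
If $\mathbf R$ vanishes at some time, the flow is constant by uniqueness and the claim is trivial. Otherwise, define
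\[
s(t)=\int_0^t\|\dot{\boldsymbol\theta}(\tau)\|\,d\tau,\qquad \ell(t)=\big(\sqrt{\lambda(0)}-Ks(t)\big)_+ .
\]
Lemma \ref{lem:jac} gives $\|\mathbf J(t)-\mathbf J(0)\|\le Ks(t)$. Hence $\|\mathbf J(t)^\top\mathbf y\|\ge\ell(t)\|\mathbf y\|$ for every $\mathbf y$, that is, $\lambda(t)\ge\ell(t)^2$. The function $x\mapsto x_+^2$ is continuously differentiable, and $\dot{\boldsymbol\theta}$ is a negative multiple of $\mathbf J^\top\mathbf R$. Therefore
\[
\frac{d}{dt}\ell^2=-2K\ell\,\dot s,
\qquad
\frac{d}{dt}\|\mathbf R\|=\frac{\mathbf R^\top\mathbf J\dot{\boldsymbol\theta}}{\|\mathbf R\|}=-\frac{\|\mathbf J^\top\mathbf R\|}{\|\mathbf R\|}\,\dot s\le-\ell\,\dot s .
\]
So $\ell^2-2K\|\mathbf R\|$ is nondecreasing. Its initial value is $\lambda(0)-2K\|\mathbf R(0)\|$, and $\lambda\ge\ell^2$.
\end{proof}

It remains to substitute the bounds at initialization.

\begin{proof}[Proof of Theorem \ref{thm:all}]
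On the event of Lemma \ref{lem:init} we have $K\le3b\sqrt{nD/m}$, because $D\ge1$. Lemma \ref{lem:mono} and $d\le D$ then give, for all $t\ge0$,
\[
\lambda_0-\lambda(t)\le\|\boldsymbol\Theta(0)-\boldsymbol\Theta^\infty\|_F+2K\|\mathbf R(0)\|
\le\big(3\sqrt3+6\sqrt6\big)\,b^2n\sqrt{\frac{dD}{m\delta}}\le\varepsilon .
\]
By \eqref{eq:flow}, $\frac{d}{dt}L_{mse}=-n^{-2}\,\mathbf R^\top\boldsymbol\Theta\mathbf R\le-\frac2n(\lambda_0-\varepsilon)L_{mse}$. Integrating proves the bound on the loss.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The hypothesis reads $\sqrt m\ge4800\,b^4n^2d/(\lambda_0^2\delta)$. Since $\lambda_0\le3b^2$, it implies $\sqrt m\ge3d/\delta$. Thus $D\le\sqrt m+2\log m\le3\sqrt m$, and
\[
\varepsilon^2\le\frac{1200\,b^4n^2d}{\sqrt m\,\delta}\le\frac{\lambda_0^2}{4}.
\]
So $2(\lambda_0-\varepsilon)\ge\lambda_0$, and Theorem \ref{thm:all} gives \eqref{eq:main}.
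\end{proof}

\section{Example and Comparison}

\subsection{An exactly solvable case}
The proof of Lemma \ref{lem:mono} applies to any least-squares flow whose Jacobian satisfies a bound as in Lemma \ref{lem:jac}. In that generality it is sharp. Take the scalar residual $R(\theta)=\rho+\gamma\theta+K\theta^2/2$ with $\rho,K>0$, and start at $\theta=0$. The kernel is $R'(\theta)^2$, and
\[
R'(\theta)^2-2KR(\theta)=\gamma^2-2K\rho\qquad\text{for every }\theta .
\]
The residual stays positive along the flow, so Lemma \ref{lem:mono} is an equality at all times. The monotone quantity thus generalizes the discriminant of a quadratic. When the discriminant is negative, $R$ has no zero and the loss cannot tend to zero.

\subsection{Comparison with first-exit proofs}
A first-exit proof for this model must choose a radius, bound the output weights and the Jacobian within that radius, and define an exit time. It must then prove decay up to that time, bound the displacement, and contradict the exit. Lemmas \ref{lem:jac} and \ref{lem:mono} replace all of these steps. We never need an upper bound on the distance travelled in order to control the kernel, and the decay of the loss is a conclusion that is never fed back into the argument. Compared with \cite{wang}, we also omit the formulas for the three limiting kernels, their Kronecker structure, the entrywise tail bounds, and the separate radii for the three groups of weights.

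\section{Conclusion}
We have given a short proof that gradient flow on the reconstruction loss of an over-parameterized VAE converges linearly. A global bound on the Jacobian and one monotone quantity reduce the theorem to three moment estimates at initialization. The argument also lowers the sufficient width and sharpens the rate. It concerns the main theorem of \cite{wang}; we have not addressed the separate statement there on the Kullback--Leibler penalty and kernel ridge regression.

\end{document}
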